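# On the Uniqueness of the Neighbor-Joining Criterion: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Neighbor-Joining (NJ) builds a tree by repeatedly scoring the pairs of taxa and merging a pair of least score. Bryant (2005) showed that, on four or more taxa, every linear, permutation equivariant and consistent score for unordered pairs ranks them as NJ does. We give a short, self-contained proof. Symmetry leaves two relevant coefficients, and a single calculation, on a tree with one internal edge, determines them up to a positive factor.

## 1 Introduction

The Neighbor-Joining (NJ) method of Saitou and Nei (1987) is a standard way to estimate a phylogeny from distances. At each step it scores every pair of taxa, merges a pair of least score, and continues on a smaller distance matrix. The score, in the form given by Studier and Keppler (1988), is called the $Q$-criterion.

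Several authors have explained why this score works. Gascuel and Steel (2006) relate it to Pauplin's estimate of tree length, and Weller (2023) gives a short proof of its consistency. Our concern is the converse question of whether another score would do. Charleston et al. (1993) showed that consistency determines the weight in a one-parameter family of scores, the *net divergence builders*. Bryant (2005) then proved that NJ's ranking of pairs is forced by three requirements:

- the minimizing pairs are neighbors whenever the distances come from a tree;
- the score does not depend on how the taxa are named;
- the score is linear in the distances.

Bryant's proof has three stages. Symmetry reduces the score to three coefficients. Two trees, chosen according to the parity of the number of taxa, give the sign of one coefficient. The score is then converted into a net divergence builder, and Lemma 1 of Charleston et al. (1993) supplies the weight. The theorem is quoted in later work (Mihaescu et al., 2009; Eickmeyer and Yoshida, 2009), but we know of no different proof.

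Here we keep the symmetry argument and replace the other two stages, including the cited lemma, by one calculation. The idea is that if the lengths of the external edges affect the ranking at all, they can be chosen to make a non-neighboring pair win. Ruling this out fixes the weight, and the same calculation gives the sign.

That NJ itself ignores external edge lengths is well known. This *shifting lemma* goes back to Gascuel (1994), appears as Lemma 4 of Mihaescu et al. (2009), and is used in Bryant's consistency proof. We argue in the opposite direction, from consistency to this invariance.

Section 2 fixes notation and Section 3 contains the whole proof. Section 4 compares it with the earlier argument and examines the conventions in the statement.

## 2 Definitions and notation

### 2.1 X-trees and dissimilarities

Let $X$ be a set of $n\ge 4$ taxa. A *pair* is a two-element subset of $X$, and we write $xy$ for $\{x,y\}$. A *dissimilarity* $\delta$ assigns a real number $\delta(p)$ to each pair $p$. We put

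$$r_\delta(x)=\sum_{y\ne x}\delta(xy),\qquad S(\delta)=\sum_p\delta(p).$$

A *phylogenetic $X$-tree* is a tree with leaf set $X$ and no vertex of degree two. Two taxa are *neighbors* if they are adjacent to the same vertex. When the edges have positive lengths, the path lengths between leaves form a dissimilarity, called an *additive distance* on the tree.

### 2.2 The Neighbor-Joining criterion

A *selection criterion* $\hat Q$ assigns a real score $\hat Q_\delta(p)$ to each pair $p$, for each dissimilarity $\delta$. The NJ criterion is

$$Q_\delta(xy)=\delta(xy)-\frac{r_\delta(x)+r_\delta(y)}{n-2}.$$

The coefficient of $\delta(q)$ in $(n-2)Q_\delta(p)$ is $n-4$, $-1$ or $0$ according as $|p\cap q|$ is $2$, $1$ or $0$ (compare Eickmeyer and Yoshida, 2009, equation (1)). Equivalently,

$$(n-2)\,Q_\delta(p)=(n-3)\,\delta(p)+\sum_{q:\,q\cap p=\emptyset}\delta(q)-S(\delta). \tag{1}$$

## 3 Uniqueness of the Q criterion

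Bryant's conditions on a selection criterion $\hat Q$ are the following.

**(Q1)** *Consistency.* If $d$ is an additive distance on a phylogenetic $X$-tree, every pair minimizing $\hat Q_d$ is a pair of neighbors in that tree.

**(Q2)** *Permutation equivariance.* For each permutation $\sigma$ of $X$ we have $\hat Q_{\delta\circ\sigma}(p)=\hat Q_\delta(\sigma p)$, where $(\delta\circ\sigma)(q)=\delta(\sigma q)$.

**(Q3)** *Linearity.* For each pair $p$, the map $\delta\mapsto\hat Q_\delta(p)$ is linear, and hence continuous.

**Theorem 1** (Bryant, 2005). *Let $n\ge4$ and let $\hat Q$ be a selection criterion satisfying (Q1), (Q2) and (Q3). Then, for every dissimilarity $\delta$, the scores $\hat Q_\delta$ and $Q_\delta$ put the pairs in the same order. In particular, they have the same minimizers.*

We first write $\hat Q$ in the form (1) with unknown coefficients, and then determine the coefficients.

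**Claim 1.** *There are constants $A,B,C$ such that*

$$\hat Q_\delta(p)=A\,\delta(p)+B\sum_{q:\,q\cap p=\emptyset}\delta(q)+C\,S(\delta). \tag{2}$$

By (Q3) we can write $\hat Q_\delta(p)=\sum_q\lambda(p,q)\,\delta(q)$, and (Q2) gives $\lambda(\sigma p,\sigma q)=\lambda(p,q)$ for every permutation $\sigma$. So $\lambda(p,q)$ depends only on $|p\cap q|$. Call its values $A+C$, $C$ and $B+C$ when $|p\cap q|$ is $2$, $1$ and $0$, respectively. ∘

**Claim 2.** *$A=(n-3)B$ and $B>0$.*

Fix distinct taxa $a,b,z$. Take an edge of length $\frac12$, attach $a$ and $b$ to one end, and attach the other $n-2\ge2$ taxa to the other end. Then $a$ and $z$ are not neighbors. Given any numbers $h_x\ge1$ for $x\in X$, let the external edge at $x$ have length $h_x-\frac12$ if $x\in\{a,b\}$, and $h_x$ otherwise. The resulting additive distance is

$$d(ab)=h_a+h_b-1,\qquad d(xy)=h_x+h_y\quad\text{for } xy\neq ab.$$

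Put $c=A-(n-3)B$. Each taxon outside $xy$ lies in exactly $n-3$ of the pairs disjoint from $xy$, so (2) gives

$$\hat Q_d(xy)=K+c\,(h_x+h_y)-\begin{cases}A&\text{if } xy=ab,\\ B&\text{if } xy\cap ab=\emptyset,\\ 0&\text{otherwise,}\end{cases} \tag{3}$$

where $K=(n-3)B\sum_u h_u+C\,S(d)$ is the same for all pairs. The pair $az$ falls under the last case.

Suppose that $c\ne0$. Choose $M>|A|+|B|$, and set $h_a=h_z=H-M/c$ and all other $h_x=H$, with $H$ large enough that every $h_x\ge 1$. The term $c(h_x+h_y)$ is then smaller at $az$ than at any other pair by at least $M$. By (3), $az$ is the unique minimizer, contrary to (Q1). Hence $c=0$, that is, $A=(n-3)B$.

If now $B\le0$, then $A\le0$ too, and (3) shows that $az$ is again a minimizer. Hence $B>0$. ∘

By Claim 2, equations (1) and (2) give

$$\hat Q_\delta(p)=(n-2)B\,Q_\delta(p)+(B+C)\,S(\delta).$$

Since $B>0$ and the last term does not depend on $p$, the theorem follows. □

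We have also obtained an exact formula.

**Corollary 1.** *Under the hypotheses of Theorem 1, there are constants $\alpha>0$ and $\gamma$, independent of $\delta$ and $p$, such that $\hat Q_\delta(p)=\alpha Q_\delta(p)+\gamma S(\delta)$.*

This is Bryant's Corollary 1, with the dependence of the additive term on $\delta$ made explicit.

## 4 Discussion

Claim 1 is Bryant's first claim, written in a different basis. In this basis the weight and the sign can both be read from (3), so no separate trees or parity cases are needed. The proof uses no earlier result, not even the consistency of NJ. The tree in Claim 2 has the shape that Saitou and Nei used to define their score.

The lemma of Charleston et al. (1993), in the form Bryant uses, is now a special case. The score $\delta(xy)-\omega(r_\delta(x)+r_\delta(y))$ has $A=1-\omega$ and $B=\omega$, so for every $n\geq4$ it can be consistent only if $\omega=1/(n-2)$.

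Two conventions are implicit in Bryant's argument and explicit in ours. The first is that $n\ge4$, which is also the range in which NJ makes a selection. It cannot be dropped. For $n=3$, condition (Q1) is vacuous and $Q_\delta$ gives every pair the same score, whereas the criterion $\hat Q_\delta(p)=\delta(p)$ does not.

The second is that pairs are unordered. Bryant writes a criterion as a function on $X\times X$, so one may ask about scores on ordered pairs of distinct taxa. For five or more taxa these give nothing new.

**Proposition 1.** *Let $n\ge5$. A criterion on ordered pairs of distinct taxa satisfying (Q1), (Q2) and (Q3) has $\hat Q_\delta(x,y)=\hat Q_\delta(y,x)$. Theorem 1 therefore applies to it.*

*Proof.* As in Claim 1, the coefficient of $\delta(q)$ in $\hat Q_\delta(x,y)$ depends only on which of $x,y$ lie in $q$. Call it $\lambda$ if both do, $\mu$ if only $x$ does, and $\mu'$ if only $y$ does. We must show that $\mu=\mu'$.

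As $n\ge5$, there is a tree in which some taxon $z$ has no neighbor: take a path on three vertices, attach $z$ to the middle one, and attach the other taxa to the ends, at least two at each. Let $d$ be an additive distance on this tree. Let $s$ be $1$ on the pairs containing $z$ and $0$ elsewhere. Then $\hat Q_s(x,y)$ equals $\lambda+(n-2)\mu$ if $x=z$, equals $\lambda+(n-2)\mu'$ if $y=z$, and takes a single value on all other pairs.

If $\mu\ne\mu'$, one of the first two values differs from the third. For $t$ of suitable sign and large modulus, every minimizer of $\hat Q_{d+ts}$ then contains $z$. Adding $2|t|$ to all distances changes all scores equally, and turns $d+ts$ into an additive distance on the same tree. This contradicts (Q1). □

For $n=4$ the restriction to unordered pairs is necessary. Consider $\hat Q_\delta(x,y)=Q_\delta(xy)+r_\delta(x)$, which satisfies (Q2) and (Q3). With $X=\{x,y,u,v\}$, equation (1) reads $2Q_\delta(xy)=\delta(xy)+\delta(uv)-S(\delta)$. On an additive distance, and for each fixed $x$, this is minimized only when $y$ is a neighbor of $x$, so (Q1) holds. Yet on a star with unequal edge lengths, $Q$ gives all pairs the same score and $\hat Q$ does not.

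## References

D. Bryant. On the uniqueness of the selection criterion in neighbor-joining. *Journal of Classification*, 22:3–15, 2005.

M. A. Charleston, M. D. Hendy, and D. Penny. Neighbor-joining uses the optimal weight for net divergence. *Molecular Phylogenetics and Evolution*, 2:6–12, 1993.

K. Eickmeyer and R. Yoshida. The geometry of the neighbor-joining algorithm for small trees. arXiv:0908.0098, 2009.

O. Gascuel. A note on Sattath and Tversky's, Saitou and Nei's, and Studier and Keppler's algorithms for inferring phylogenies from evolutionary distances. *Molecular Biology and Evolution*, 11:961–963, 1994.

O. Gascuel and M. Steel. Neighbor-joining revealed. *Molecular Biology and Evolution*, 23:1997–2000, 2006.

R. Mihaescu, D. Levy, and L. Pachter. Why neighbor-joining works. *Algorithmica*, 54:1–24, 2009. Numbering as in arXiv:cs/0602041.

N. Saitou and M. Nei. The neighbor-joining method: a new method for reconstructing phylogenetic trees. *Molecular Biology and Evolution*, 4:406–425, 1987.

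J. A. Studier and K. J. Keppler. A note on the neighbor-joining algorithm of Saitou and Nei. *Molecular Biology and Evolution*, 5:729–731, 1988.

M. Weller. Neighbor joining and leaf status. arXiv:2305.18866, 2023.
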